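\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\lmax}{\overline\lambda}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\diag}{diag}
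\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The Error Bound for Joint Inverse Covariance Estimation: a Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the upper performance bound that Soloveychik and Wiesel stated for their Joint Inverse Covariance Estimation (JICE) algorithm. The bound cannot be proved as stated, because it is false. We construct well conditioned models of rank at most three in which it stays bounded while the error grows as the square root of the dimension. The original argument confines the estimate to a set of matrices with bounded spectra, and the statement omits this restriction. With the restriction restored, we prove the bound for all the stated sample sizes and regularization parameters, using one first order inequality and chi-squared tail estimates. Without it, we prove the same bound under small regularization, and in general up to an explicit factor whose order is attained in our example.
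\end{abstract}

\section{Introduction}
Penalized likelihood is a standard tool for estimating inverse covariance (concentration) matrices from few measurements. It is well understood for a single sparse matrix \cite{banerjee,rothman}, and a number of works treat several populations with a common sparsity pattern, e.g. \cite{guo,lee}. Soloveychik and Wiesel \cite{sw} assume only that the concentrations span an unknown subspace of small dimension $r$, and their JICE algorithm promotes this structure by a nuclear norm penalty. Their main result, Theorem 1 of \cite{sw}, bounds the Frobenius error in terms of $\sqrt r$, with constants free of the ambient dimension. All our statements concern the arXiv text \cite{sw}. We have not examined the later journal article \cite{sw17}.

The argument in \cite{sw}, the only one known to us, has three ingredients. These are a second order Taylor expansion as in \cite{rothman}, a block decomposition of the error as in \cite{nw}, and the Rudelson--Vershynin theorem on the smallest singular value \cite{rv}. The Taylor remainder is controlled only on a certain set, and the estimate is never shown to belong to that set.

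Our aim is a simpler proof. We first show that the gap cannot be closed, so that the theorem as printed has no proof. We then restore the missing restriction and prove the result with none of the three ingredients above. An exact identity replaces the expansion, and a subgradient built from the noise replaces the decomposition. The required eigenvalue estimate is derived directly from chi-squared tails. The same argument also gives unconditional bounds for the unrestricted algorithm.

The tools have the following origins. The closest work is Theorem 1 of Koltchinskii, Lounici and Tsybakov \cite{klt}, which combines first order optimality with subgradients of the nuclear norm \cite{watson} for a quadratic loss. Matching the free part of the subgradient to the noise is familiar from Gaussian width calculations \cite{crpw}. For the graphical Lasso, a priori eigenvalue bounds appear in \cite{banerjee} and spectral constraints in \cite{lw}. Our estimate of the smallest sample eigenvalue is of a known type \cite{cd,rv}, and its proof adapts the random test vector of Sankar, Spielman and Teng \cite[Theorem 3.3]{sst} to rectangular matrices.

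Section \ref{s_prob} recalls the model and the original claim. Section \ref{s_low} gives the counterexample, and Section \ref{s_up} states the corrected theorem, which is proved in the Appendix.

The eigenvalues of a symmetric $p\times p$ matrix are $\lambda_1(\cdot)\geqslant\dots\geqslant\lambda_p(\cdot)$, and $l=p(p+1)/2$. The operator $\vect$ lists all the entries of a matrix in a column, and $\vech$ lists those on and below the diagonal. We write $\ip{\M}{\M'}=\Tr(\M^T\M')$, and use $\norm{\cdot}_F$, $\norm{\cdot}_2$, $\norm{\cdot}_*$ for the Frobenius, spectral and nuclear norms. The last two are dual. Therefore, if $\norm{\bG}_2\leqslant\mu$ and $\ip{\bG}{\M}=\mu\norm{\M}_*$, then
\begin{equation}
\mu\norm{\M'}_*-\mu\norm{\M}_*\geqslant\ip{\bG}{\M'-\M}\quad\text{for all }\M'.
\label{subgr}
\end{equation}

\section{Problem Formulation}
\label{s_prob}
We observe independent vectors $\x_k^i\sim\mathcal N(\bm0,\Q_k)$ in $\mathbb R^p$, where $i=1,\dots,n$, $k=1,\dots,K$, $n\geqslant p$ and $K\geqslant l$. Let $\T_k=\Q_k^{-1}$ and $\bS_k=\frac1n\sum_i\x_k^i(\x_k^i)^T$, and form
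\begin{equation*}
\Y=[\vect(\T_1),\dots,\vect(\T_K)].
\end{equation*}
The matrices $\Q$ and $\bS$ are formed in the same way from the $\Q_k$ and the $\bS_k$. Likewise $\widetilde\Y$ corresponds to a tuple $\widetilde\T_1,\dots,\widetilde\T_K$, and so on for other accents. Denote by $r$ the rank of $\Y$, and put
\begin{equation*}
\lmax=\max_k\lambda_1(\T_k),\qquad \delta=1-\sqrt{(p-1)/n}.
\end{equation*}
Given a regularization parameter $\eta$, set $\mu=K\eta$. The JICE estimate $\widehat\Y$ minimizes
\begin{equation}
F(\widetilde\Y)=\sum_{k=1}^K\left[\Tr(\bS_k\widetilde\T_k)-\log|\widetilde\T_k|\right]+\mu\norm{\widetilde\Y}_*
\label{target}
\end{equation}
over the tuples of positive definite matrices. The algorithm is defined in \cite{sw} with $\vech$ and analyzed with $\vect$. We follow the analysis, and return to $\vech$ in Section \ref{s_ext}.

Theorem 1 of \cite{sw} claims that if $\eta\geqslant\norm{\bS-\Q}_2/K$, then
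\begin{equation}
\norm{\widehat\Y-\Y}_F\leqslant\beta,\qquad
\beta:=\frac{4\lmax^2\sqrt{2r}\,K\eta}{c_2\,\delta^4},
\label{claim}
\end{equation}
with probability at least
\begin{equation}
1-K\left(2^{-n+p-1}-e^{-c_1n}\right),
\label{prob}
\end{equation}
for positive constants $c_1,c_2$ independent of $K,p,n,r$.

The derivation given there works inside the convex set
\begin{equation}
\mathcal C_\gamma=\left\{\widetilde\Y:\ \lambda_1(\widetilde\T_k)\leqslant\frac1{\gamma\lambda_p(\bS_k)},\ k=1,\dots,K\right\}
\label{set}
\end{equation}
of positive definite tuples, where $\gamma$ is the constant called $c_5$ in \cite{sw}. More precisely, it needs the unknown intermediate point of the Taylor remainder, between $\Y$ and the estimate, to lie in $\mathcal C_\gamma$. We denote the minimizer of $F$ over $\mathcal C_\gamma$ by $\widehat\Y_\gamma$. It is computable from the data, and it equals $\widehat\Y$ whenever $\widehat\Y\in\mathcal C_\gamma$. Almost surely all the $\bS_k$ are positive definite, so $F$ is strictly convex with compact sublevel sets, and both minimizers exist and are unique.

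\section{Lower Performance Bound}
\label{s_low}
A subspace spanned by well conditioned matrices may contain a matrix with one very large eigenvalue. We let all groups but one determine such a subspace, and the penalty then pulls the remaining estimate onto that matrix.

\begin{theorem}
\label{t_low}
Let $L\geqslant5$ be an integer and $p=2L^2+1$. There exist $K\geqslant l$ and diagonal $\T_1,\dots,\T_K$, with $r\leqslant3$ and all eigenvalues in $[1/2,3]$, such that for $\eta=3/K$,
\begin{equation*}
\eta\geqslant\norm{\bS-\Q}_2/K\quad\text{and}\quad\norm{\widehat\Y-\Y}_F\geqslant L-4
\end{equation*}
with probability tending to one as $n\to\infty$. The same holds if $\Y$, $\widetilde\Y$ and $\widehat\Y$ are formed with $\vech$.
\end{theorem}

\begin{proof}
We choose the minimizer first and then fit the model to it. Abbreviate $\diag\{a,b\I_{L^2},c\I_{L^2}\}$ by $(a,b,c)$, and let
\begin{align*}
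\A&=(2,\,1+1/L,\,2), & \B&=(1,\,1,\,2-1/L),\\
\bC&=(L,\,1,\,1), & \bH&=(-1,\,2/L,\,-1/L).
\end{align*}
Then $\bC=L(\A-\B)$, $\ip{\bH}{\A}=\ip{\bH}{\B}=0$ and $\norm{\bH}_F^2=6$.

Take $N\geqslant4L^2$ and $K=2N+1$. Let the tuple $\T_1^\circ,\dots,\T_K^\circ$ consist of $\bC$, then $N$ copies of $\A$, then $N$ copies of $\B$. Its matrix $\Y^\circ$ has rank two, with thin SVD $\bU\bm\Sigma\V^T$. Let $\z\in\mathbb R^K$ have the entries $1$, $-L/N$ and $L/N$ in these three ranges, so that $\Y^\circ\z=\bm0$. Put
\begin{equation*}
\bG=3\bU\V^T+\vect(\bH)\z^T.
\end{equation*}
The two summands have orthogonal column spaces and orthogonal row spaces, and the second has spectral norm $\sqrt{6(1+2L^2/N)}\leqslant3$. Hence
\begin{equation}
\norm{\bG}_2=3,\qquad\ip{\bG}{\Y^\circ}=3\norm{\Y^\circ}_*.
\label{cert}
\end{equation}

Since $\bU\V^T=\bU\bm\Sigma^{-1}\bU^T\Y^\circ$, its $k$-th column is $\vect(\R_k)$ for a diagonal matrix $\R_k$ that depends on $k$ only through $\T_k^\circ$. Both singular values of $\Y^\circ$ are at least $\sqrt N$ times the smaller singular value of $[\vect(\A),\vect(\B)]$. Thus $\max_k\norm{\R_k}_F\to0$ as $N\to\infty$. Define the true covariances by
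\begin{equation}
\Q_k=(\T_k^\circ)^{-1}-3\R_k-z_k\bH.
\label{model}
\end{equation}
They take at most three distinct values, so $r\leqslant3$. As $N\to\infty$, these values tend to $\A^{-1}$, $\B^{-1}$ and
\begin{equation*}
\bC^{-1}-\bH=(1+1/L,\,1-2/L,\,1+1/L),
\end{equation*}
whose inverses have their spectra in $[4/5,2]$. Fix $N$ so large that $K\geqslant l$ and every $\T_k=\Q_k^{-1}$ has its spectrum in $[1/2,3]$.

Let $F_0$ be the target (\ref{target}) with $\mu=3$ and with $\Q$ in place of $\bS$. By (\ref{model}), the gradient of its smooth part at $\Y^\circ$ is $-\bG$. By (\ref{cert}), (\ref{subgr}) and strict convexity, $\Y^\circ$ is the unique minimizer of $F_0$. The tuples at Frobenius distance $1/2$ from $\Y^\circ$ are positive definite and form a compact sphere. On it, $F_0$ exceeds $F_0(\Y^\circ)$ by a positive margin.

Now let $n\to\infty$. Then $\bS\to\Q$ in probability, and $F(\widetilde\Y)-F_0(\widetilde\Y)=\ip{\bS-\Q}{\widetilde\Y}$. So, with probability tending to one, $\norm{\bS-\Q}_2\leqslant3$ and $F>F(\Y^\circ)$ on the sphere. By convexity, $\widehat\Y$ then lies inside the sphere. The upper left entry of $\widehat\T_1$ is therefore at least $L-1/2$, while that of $\T_1$ is at most $3$.

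All the matrices constructed are diagonal. Passing to $\vech$ only deletes zero rows of $\Y^\circ$ and $\bG$, and the argument is unchanged.
\end{proof}

In these models $\beta\leqslant108\sqrt6/(c_2\delta^4)$, while $\delta$ and the probability (\ref{prob}) tend to one as $n\to\infty$. Any $L>4+108\sqrt6/c_2$ thus refutes (\ref{claim}). Letting the constants depend on upper and lower bounds for the spectra would not help.

\section{Upper Performance Bound}
\label{s_up}
\subsection{The Corrected Theorem}
Part (a) below is the theorem of \cite{sw} with its restriction made explicit. Parts (b) and (c) describe what holds without the restriction.

\begin{theorem}
\label{t_up}
Let $n\geqslant p$ and $0<\gamma\leqslant1/8$, and define $\beta$ by (\ref{claim}) with $c_2=\gamma e^{-24}$. With probability at least $1-K4^{-(n-p+1)}$, the following hold for every $\eta\geqslant\norm{\bS-\Q}_2/K$.
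\begin{itemize}
\item[(a)] $\norm{\widehat\Y_\gamma-\Y}_F\leqslant\beta$. In particular, (\ref{claim}) holds if $\widehat\Y\in\mathcal C_\gamma$.
\item[(b)] If $\lmax K\eta\leqslant1/4$, then (\ref{claim}) holds.
\item[(c)] In all cases,
\begin{equation*}
\norm{\widehat\Y-\Y}_F\leqslant\min\left\{p,\ 1+\sqrt p\,\lmax K\eta\right\}\beta.
\end{equation*}
\end{itemize}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The inner minus sign in (\ref{prob}) is presumably meant to be a plus. For $c_1=\log4$ our probability is at least (\ref{prob}) with either sign, because $4^{-d}+4^{-n}\leqslant2^{-d}$ for $1\leqslant d\leqslant n$.

In the models of Theorem \ref{t_low} we have $\lmax K\eta\leqslant9$, so for large $n$ part (c) bounds the error by a constant times $\sqrt p$. This matches the lower bound. The same models show that the threshold $1/4$ in (b) cannot be raised to $9$.

\subsection{Half-Vectorization}
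\label{s_ext}
If $\Y$ and its analogs are formed with $\vech$, Theorem \ref{t_up} holds for $\eta\geqslant\sqrt2\norm{\bS-\Q}_2/K$. To see this, let $\D$ be the duplication matrix, defined by $\vect(\M)=\D\vech(\M)$ for symmetric $\M$. In the proof of Lemma \ref{l_main} below, multiply $\bS$, $\Q$ and $\Q'$ by $\D^T$ on the left. The traces are unchanged, and the spectral norm of the noise grows at most by the factor $\norm{\D}_2\leqslant\sqrt2$. The remaining steps need only $\norm{\vech(\M)}_2\leqslant\norm{\M}_F$.

\section{Conclusion}
The error of the JICE is controlled by first order optimality together with the largest eigenvalue of the estimate. Once this eigenvalue is capped as in (\ref{set}), the bound of \cite{sw} follows in a few lines. Without the cap, the bound can fail by a factor of order $\sqrt p$. We have not determined whether part (c) is sharp when $\lmax K\eta$ is large. Our example also takes $\eta$ far above the noise level, so it does not settle Corollary 1 of \cite{sw}, where $\eta\asymp\norm{\bS-\Q}_2/K$.

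\appendix
Part (a) rests on one deterministic and one probabilistic lemma, both proved below. Throughout, $d=n-p+1$, $c=e^{-12}$ and $s=\min_k\lambda_p(\bS_k)$.

\begin{lemma}
\label{l_main}
Let $\mu\geqslant\norm{\bS-\Q}_2$, let $\Y'$ minimize $F$ over a convex set containing $\Y$, and put $\lambda'=\max_k\lambda_1(\T_k')$. Then
\begin{equation*}
\norm{\Y'-\Y}_F\leqslant3\lmax\lambda'\sqrt r\,\mu.
\end{equation*}
\end{lemma}

\begin{lemma}
\label{l_prob}
For each $k$, with probability at least $1-4^{-d}$,
\begin{equation*}
c\,\delta^2\lambda_p(\Q_k)\leqslant\lambda_p(\bS_k)\leqslant8\lambda_p(\Q_k).
\end{equation*}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t_up}(a)]
With probability at least $1-K4^{-d}$, the inequalities of Lemma \ref{l_prob} hold for all $k$. The upper ones give $\Y\in\mathcal C_\gamma$, and the lower ones give $s\geqslant c\delta^2/\lmax$. Lemma \ref{l_main} applies to $\widehat\Y_\gamma$ with $\lambda'\leqslant1/(\gamma s)$, and yields
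\begin{equation*}
\norm{\widehat\Y_\gamma-\Y}_F\leqslant\frac{3\lmax^2\sqrt r\,\mu}{\gamma c\,\delta^2}\leqslant\beta.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{l_main}]
Write $\bm\Delta=\Y'-\Y$, $\bm\Delta_k=\T_k'-\T_k$, $\Q_k'=(\T_k')^{-1}$ and $\E=\Q-\bS$. With the thin SVD $\Y=\bU\bm\Sigma\V^T$, define
\begin{equation*}
\bG=\mu\bU\V^T+(\I-\bU\bU^T)\E(\I-\V\V^T).
\end{equation*}
The summands have orthogonal column spaces and orthogonal row spaces, so $\norm{\bG}_2\leqslant\mu$ and $\ip{\bG}{\Y}=\mu\norm{\Y}_*$.

The smooth part of $F$ has gradient $\bS-\Q'$ at $\Y'$, and $F$ does not decrease as we move from $\Y'$ toward $\Y$. Convexity of the norm, followed by (\ref{subgr}), gives
\begin{equation}
\ip{\Q'-\bS}{\bm\Delta}\geqslant\mu\norm{\Y'}_*-\mu\norm{\Y}_*\geqslant\ip{\bG}{\bm\Delta}.
\label{first}
\end{equation}
The identity $\Q_k-\Q_k'=\Q_k\bm\Delta_k\Q_k'$ and (\ref{first}) now yield
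\begin{align*}
\frac{\norm{\bm\Delta}_F^2}{\lmax\lambda'}
&\leqslant\sum_{k=1}^K\norm{\Q_k^{1/2}\bm\Delta_k(\Q_k')^{1/2}}_F^2\\
&=\ip{\Q-\Q'}{\bm\Delta}\leqslant\ip{\E-\bG}{\bm\Delta}.
\end{align*}
Finally,
\begin{equation*}
\E-\bG=\bU\bU^T\E+(\I-\bU\bU^T)\E\V\V^T-\mu\bU\V^T
\end{equation*}
is a sum of three matrices of rank at most $r$ and spectral norm at most $\mu$. Thus $\norm{\E-\bG}_F\leqslant3\sqrt r\mu$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l_prob}]
We use Chernoff's bound: $(te^{1-t})^{m/2}$ dominates $\mathbb P(\chi_m^2\geqslant tm)$ for $t>1$, and $\mathbb P(\chi_m^2\leqslant tm)$ for $0<t<1$. The quadratic form of $\bS_k$ at a unit eigenvector for $\lambda_p(\Q_k)$ is distributed as $\lambda_p(\Q_k)\chi_n^2/n$. So the upper inequality fails with probability at most $(8e^{-7})^{n/2}\leqslant8^{-d}$.

For the lower one, write $n\bS_k=\Q_k^{1/2}\W\Q_k^{1/2}$, where $\W=\X^T\X$ and $\X$ is an $n\times p$ standard Gaussian matrix. The number $1/(\W^{-1})_{11}$ is the squared distance from the first column of $\X$ to the span of the others, so it has the $\chi_d^2$ law. By rotation invariance, so does
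\begin{equation*}
\xi=\frac{\norm{\g}_2^2}{\g^T\W^{-1}\g}\leqslant\lambda_p(\W)\frac{\norm{\g}_2^2}{g_p^2}.
\end{equation*}
Here $\g\sim\mathcal N(\bm0,\I_p)$ is independent of $\W$, and $g_1,\dots,g_p$ are its coordinates in an ordered orthonormal eigenbasis of $\W$.

Given $\W$, the events $g_p^2\geqslant d$ and $\sum_{j<p}g_j^2\leqslant2(p-1)$ are independent. The first has probability at least $\sqrt{2/\pi}\,e^{-2d}$, by integrating the density over $\sqrt d\leqslant|g_p|\leqslant2\sqrt d$. The second has probability at least $1/2$, by Markov's inequality. Both therefore occur with probability at least $e^{-3d}$, and then $\xi\leqslant2n\lambda_p(\W)/d$. Consequently,
\begin{align*}
\mathbb P\left(\lambda_p(\W)\leqslant cd^2/n\right)&\leqslant e^{3d}\,\mathbb P(\xi\leqslant2cd)\\
&\leqslant(2e^7c)^{d/2}\leqslant8^{-d}.
\end{align*}
It remains to note that $\lambda_p(\bS_k)\geqslant\lambda_p(\Q_k)\lambda_p(\W)/n$, that $d/n\geqslant\delta$, and that $2\cdot8^{-d}\leqslant4^{-d}$.
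\end{proof}

\begin{proof}[Proof of Theorem \ref{t_up}(b), (c)]
We stay on the event used in part (a). Let $\widehat\Q_k=\widehat\T_k^{-1}$ and $\widehat\lambda=\max_k\lambda_1(\widehat\T_k)$. Lemma \ref{l_main} gives
\begin{equation}
\norm{\widehat\Y-\Y}_F\leqslant3\lmax\widehat\lambda\sqrt r\,\mu\leqslant c^2\delta^4\,(\widehat\lambda/\lmax)\,\beta,
\label{reduce}
\end{equation}
so we only have to bound $\widehat\lambda$.

Add $t\M$ to $\widehat\T_k$, where $\M=\widehat\Q_k-\bS_k$ and $t\downarrow0$. The smooth part of $F$ changes by $-t\norm{\M}_F^2+o(t)$. Since only one column moves, the penalty grows by at most $t\mu\norm{\M}_F$. Hence
\begin{equation}
\norm{\widehat\Q_k-\bS_k}_F\leqslant\mu.
\label{column}
\end{equation}
Also $\norm{\bS_k-\Q_k}_F\leqslant\norm{\bS-\Q}_2\leqslant\mu$, so $\lambda_p(\widehat\Q_k)\geqslant1/\lmax-2\mu$. If $\lmax\mu\leqslant1/4$, then $\widehat\lambda\leqslant2\lmax$, and (\ref{reduce}) proves (b).

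For (c), multiply $\widehat\T_k$ by $t\in(0,1)$. This multiplies $\widehat\Y$ on the right by a contraction, which cannot increase the penalty. Therefore $(1-t)\Tr(\bS_k\widehat\T_k)\leqslant-p\log t$, and letting $t\uparrow1$ gives $\Tr(\bS_k\widehat\T_k)\leqslant p$. The eigenvalues $\tau_1\geqslant\dots\geqslant\tau_p>0$ of $\bS_k^{1/2}\widehat\T_k\bS_k^{1/2}$ thus sum to at most $p$. It follows that $\tau_1\leqslant p$ and, by (\ref{column}),
\begin{align*}
\tau_1-1&\leqslant\sum_{j\geqslant2}(1-\tau_j)\leqslant\sum_{j\geqslant2}(\tau_j^{-1}-1)\\
&\leqslant\sqrt p\,\norm{\bS_k^{-1/2}(\widehat\Q_k-\bS_k)\bS_k^{-1/2}}_F\leqslant\sqrt p\,\mu/s.
\end{align*}
Since $\lambda_1(\widehat\T_k)\leqslant\tau_1/s$ and $s\geqslant c\delta^2/\lmax$, we obtain
\begin{equation*}
\widehat\lambda\leqslant\frac{\lmax}{c^2\delta^4}\min\left\{p,\ 1+\sqrt p\,\lmax\mu\right\},
\end{equation*}
and (\ref{reduce}) proves (c).
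\end{proof}

\end{document}
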